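# Trivial versus Minimal Lifting: A Separation for Programs that Do Not Round Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trivial lifting coefficients of maximal lattice-free sets in the plane can be computed in constant time. We study how far this extends for programs that use arithmetic, comparisons, rounding and unlimited preprocessing, but never round the result of a division by a non-constant. We construct maximal lattice-free tetrahedra whose trivial lifting such programs cannot approximate within any constant factor in constant time. If only affine expressions are rounded, exact evaluation on these tetrahedra takes Θ(log log M) steps, where the data have Θ(log M) bits. In contrast, in the same model, every convex lattice-free set in fixed dimension has a minimal lifting, at least as strong as the trivial one, that can be evaluated in constant time.

**Keywords** lifting · cutting planes · lower bounds

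**Mathematical Subject Classification** 90C11 · 90C60

## 1 Introduction

Multi-row cutting planes are commonly derived from the corner relaxation

$$x=f+\sum_{r\in R} r s_r+\sum_{w\in W} w y_w,\qquad x\in\mathbb Z^n,\quad s_r\in\mathbb R_+,\quad y_w\in\mathbb Z_+, \tag{1}$$

where $f\in\mathbb R^n\setminus\mathbb Z^n$ and $R,W\subseteq\mathbb R^n$ are finite. Let $B$ be a closed convex set whose interior contains $f$ and no integral point, and let $\psi$ be the gauge function of $B-f$. A function $\varphi$ is a *lifting* of $\psi$ if

$$\sum_{r\in R}\psi(r)s_r+\sum_{w\in W}\varphi(w)y_w\ge1$$

is valid for (1) for all $R$ and $W$. It is *minimal* if no other lifting $\varphi'$ satisfies $\varphi'\le\varphi$. The standard choice, due to Gomory and Johnson [10] and Balas and Jeroslow [2], is the *trivial lifting*

$$\pi(w)=\inf_{k\in\mathbb Z^n}\psi(w+k).$$

It need not be minimal, and is generally regarded as a way of trading strength for speed.

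A lifting is evaluated at many rays $w$ for the same $B$ and $f$, so the cost per ray matters. Closed formulas for certain triangles were given by Dey and Wolsey [7] and by Basu, Bonami, Cornuéjols and Margot [3]. Fukasawa, Poirrier and Xavier [9] obtained constant time for all maximal lattice-free sets in the plane, and left the worst-case analysis in higher dimensions open. Basu and Sankaranarayanan [5] gave an $O(n2^n)$ procedure for generalized cross-polyhedra, whose trivial lifting is minimal. They also named the lack of formulas for minimal liftings of other sets as an obstacle to using multi-row cuts.

For rational maximal lattice-free polyhedra in fixed dimension, $\pi$ is computable in polynomial time [1]. Parametric integer programming [14, 8] supplies rounding formulas for problems of this kind, but their number grows with the size of the data. A change of behavior in dimension three is known for the related closest vector problem, where the number of Voronoi-relevant vectors can be unbounded for a strictly convex norm [6]. Such counts do not bound the running time, since one rounding can select among arbitrarily many vectors.

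In this paper, we consider programs that may depend arbitrarily on $B$ and $f$, and that use the four arithmetic operations, comparisons and rounding. The restriction is that only polynomial expressions in the input and in earlier rounded values may be rounded. The algorithm of [9] is such a program, and it rounds only affine expressions.

We show that in this model the constant-time result of [9] stops at dimension two. For an explicit family of maximal lattice-free tetrahedra, no bounded number of steps approximates $\pi$ within a bounded factor (Theorem 8). For programs that round only affine expressions, we determine the order of the exact evaluation time on this family (Theorems 8 and 9). Programs that round quotients cannot evaluate $\pi$ in constant time either, if they have rational constants and receive the tetrahedron as input (Proposition 10). We claim no lower bound when free preprocessing is combined with rounded quotients or indexed tables.

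We then show that the difficulty disappears if one asks for a stronger lifting. In every dimension $n$, every $\psi$ has a minimal lifting $\varphi\le\pi$ that can be evaluated, after preprocessing, in $n^{O(n)}$ steps while rounding only affine expressions (Theorem 14). In particular, this bound holds for the trivial lifting of every maximal lattice-free set with a unique minimal lifting (Corollary 15).

## 2 Model of computation

In this section, we specify the programs to which our bounds apply.

**Definition 1.** A *program* is a finite rooted tree. The *operands* available at a node are the input coordinates, all real constants, and the values computed at its ancestors. Each internal node does one of the following:

(i) it computes the sum, difference, product or quotient of two operands;

(ii) it computes $\lfloor a\rfloor$ for an operand $a$;

(iii) it tests whether an operand is non-negative, and proceeds to one of two children.

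Each leaf returns an operand, and no admissible input causes a division by zero. The *depth* is the largest number of internal nodes on a path from the root to a leaf.

An operand is *polynomial* if it is built from input coordinates, constants and rounded values by additions, subtractions and multiplications. It is *affine* if each of these multiplications is by a constant. A program has *polynomial rounding* (respectively, *affine rounding*) if step (ii) is applied only to polynomial (respectively, affine) operands.

Minima, maxima and absolute values are implemented by tests. Products and quotients may be used freely in tests and in the output. Unless stated otherwise, the tree and its constants may depend on $B$ and $f$, so preprocessing is free.

For fixed $B$ and $f$, Algorithm 3 of [9] has affine rounding. Indeed, by homogeneity, a minimizer of $\psi$ on a horizontal line is a linear function of the height of the line, once the sign of the height is known. By [9, Theorems 17 and 19], the depth is bounded by an absolute constant for preprocessed maximal lattice-free triangles and quadrilaterals.

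## 3 Main construction

In this section, we describe the tetrahedra. The planar algorithm succeeds because one lattice direction serves for all rays. The horizontal sections of our tetrahedra are rectangles whose aspect ratio varies with the height, and no single direction suits all of them.

For a rational $\alpha\in(0,1)$ and an integer $M\ge100$, let

$$u(r)=r_1-\alpha r_2,\qquad v(r)=\alpha r_1+r_2,\qquad \sigma=\frac{1+\alpha}2,\qquad f=\left(\tfrac12,\tfrac12,0\right),$$

$$B(\alpha,M)=f+\left\{r\in\mathbb R^3:\ |u(r)|+r_3\le\sigma,\ \ |v(r)|-Mr_3\le\sigma\right\}.$$

The associated trivial lifting satisfies

$$\sigma\pi(w)=\min_{\substack{p\in(w_1,w_2)+\mathbb Z^2\\ t\in w_3+\mathbb Z}}\max\{|u(p)|+t,\ |v(p)|-Mt\}. \tag{2}$$

We will also use the identity

$$v(p)=\alpha u(p)+(1+\alpha^2)p_2. \tag{3}$$

**Proposition 2.** *The set $B(\alpha,M)$ is a maximal lattice-free tetrahedron with $f$ in its interior. Its integral points are those of $\{0,1\}^2\times\{0\}$.*

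*Proof.* The set is defined by four linear inequalities, all strict at $f$. They imply $-\sigma/M\le r_3\le\sigma$, and hence also bound $u$ and $v$. The set is therefore a tetrahedron.

Since $\sigma<1$, any integral point $f+r$ in it has $r_3=0$. Then

$$(1+\alpha^2)(r_1^2+r_2^2)=u(r)^2+v(r)^2\le2\sigma^2\le1+\alpha^2,$$

so $r_1,r_2\in\{\pm\frac12\}$. At these four points, $(u,v)$ takes the values $\pm(1-\sigma,\sigma)$ and $\pm(\sigma,\sigma-1)$. As $0<1-\sigma<\sigma$, they lie in the relative interiors of four distinct facets. Hence the tetrahedron is lattice-free, and it is maximal [17]. □

Let $\gamma=(\sqrt5-1)/2$. Except in Subsection 4.3, we take $\alpha=\lfloor\gamma M\rfloor/M$, and we write $B_M$ and $\pi_M$ for the tetrahedron and its trivial lifting. The description of $B_M$ has $\Theta(\log M)$ bits.

**Lemma 3.** *If $x\in\mathbb Z^2$ and $1\le|x_2|\le\sqrt M/10$, then $|u(x)|\ge 1/(4|x_2|)$.*

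*Proof.* The product $(x_1-\gamma x_2)(x_1+\gamma^{-1}x_2)=x_1^2+x_1x_2-x_2^2$ is a non-zero integer. If the first factor had absolute value below $1/(3|x_2|)$, the second would have absolute value below $\frac13+\sqrt5|x_2|<3|x_2|$, which is impossible. Therefore

$$|u(x)|\ge\frac1{3|x_2|}-\frac{|x_2|}M\ge\frac1{4|x_2|}.\qquad\square$$

The next proposition gives a vertical line along which $\pi_M$, multiplied by the height, alternates between small and large values on many scales.

**Proposition 4.** *Let $A\ge100$ and $J\ge2$ be integers with $100A^{2J}\le M$. There exists $p^0\in\mathbb Q^2$ such that $F(z):=\sigma\pi_M(p^0,z/M)$ satisfies, for $j=1,\dots,J-1$:*

*(i) $zF(z)\le 21/A$ for all $z\in[5A^j,\,10A^j]$;*

*(ii) $zF(z)\ge 1/320$ for all $z\in[A^{j+1}/40,\,A^{j+1}/20]$.*

*Proof.* For $i=1,\dots,J$, Dirichlet's approximation theorem gives $g^i\in\mathbb Z^2$ with $1\le g^i_2\le A^i$ and $|u(g^i)|\le A^{-i}$. By Lemma 3, $|u(g^i)|\ge A^{-i}/4$. Define

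$$p^0=\Big(-\sum_{i=1}^Ju(g^i),\ 0\Big),\qquad p^j=p^0+g^1+\dots+g^j.$$

Then $u(p^j)=-\sum_{i>j}u(g^i)$. Summing geometric series and using (3), we obtain, for $1\le j<J$,

$$\tfrac18A^{-j-1}\le|u(p^j)|\le2A^{-j-1},\qquad 0\le p^j_2\le2A^j,\qquad |v(p^j)|\le5A^j. \tag{4}$$

(i) Take $p=p^j$ and $t=z/M$ in (2). Since $|v(p^j)|\le z$, we get $F(z)\le2A^{-j-1}+z/M$. Thus $zF(z)\le20/A+100A^{2j}/M\le21/A$.

(ii) It suffices to prove $F(z)\ge\frac18A^{-j-1}$. Suppose that some $p$ and $t=z/M+k$, with $k\in\mathbb Z$, give a smaller value in (2). The first term of the maximum excludes $k\ge1$. The second excludes $k\le-1$, since $M-z\ge1$. Hence $k=0$, and

$$|u(p)|<\tfrac18A^{-j-1},\qquad |v(p)|<z+1.$$

By (3), $|p_2|<z+2$. By (4), the integral vector $x=p-p^j$ satisfies $0<|u(x)|<3A^{-j-1}<1$, and in particular $x_2\ne0$. Moreover,

$$|x_2|\le\frac{A^{j+1}}{20}+3A^j<\frac{A^{j+1}}{12}.$$

Lemma 3 now gives $|u(x)|>3A^{-j-1}$, a contradiction. □

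## 4 Complexity analysis

In Subsection 4.1, we show that a program of small depth sends all of $q,2q,\dots,Hq$ to the same leaf, for some $q$ that is not too large. In Subsection 4.2, we combine this with Proposition 4 to obtain the lower bound, and we give a matching upper bound. Subsection 4.3 discusses rounded quotients.

### 4.1 Programs on arithmetic progressions

Restricting the input to a progression on which rounding becomes algebraic is an established technique [13, 19]. Here the constants are arbitrary reals, and we need the first term of the progression to equal its difference, so that it crosses several scales.

We repeatedly use the following observation, where $H\ge2$ and $m\ge1$ are integers.

$(\ast)$ *If $Z\subseteq\mathbb R$ has fewer than $m$ elements, then there is an integer $t\ge1$ with $tH\le(2H)^m$ and $[t,tH]\cap Z=\emptyset$.*

Indeed, the $m$ intervals given by $t=(2H)^i$, for $0\le i<m$, are disjoint.

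Fix a program with polynomial rounding and depth at most $T$, where $T\ge1$, whose input is a positive integer $z$. It has fewer than $2^T$ internal nodes. Number the rounding nodes $1,\dots,N$, with ancestors first. The value at node $\nu$ is the floor of a real polynomial in $z$ and in the values at its rounding ancestors. This recursion defines a number $\xi_\nu(z)$ for every $z$, whether or not $z$ reaches $\nu$.

Suppose node $\nu$ has $d$ ancestors. We call a positive integer $q$ *$H$-regular at $\nu$* if $\xi_\nu(qh)$ agrees, for $h=1,\dots,H$, with a polynomial in $h$ of degree at most $2^d$. We call $q$ *$H$-regular* if this holds at every rounding node.

Each arithmetic step at most doubles the degrees of numerators and denominators. Therefore, if $q$ is $H$-regular at the rounding ancestors of a node with $d$ ancestors, then on the inputs $qh$, $1\le h\le H$, each operand at that node has the form

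$$P(h)/\tilde P(h),\qquad \deg P,\ \deg\tilde P\le2^d, \tag{5}$$

with $\tilde P(h)\neq0$ whenever $qh$ reaches the node. For polynomial operands, $\tilde P=1$.

**Lemma 5.** *If the program has affine rounding, then for every $H\ge2$ there is an $H$-regular $q$ with $qH\le(2H)^{8^T}$.*

*Proof.* Write $\xi_\nu(z)=\lfloor a_\nu z+\sum_\mu a_{\nu\mu}\xi_\mu(z)+b_\nu\rfloor$, where $\mu$ ranges over the rounding ancestors of $\nu$. Let $H'=(2H)^{4^T}$, and consider the system

$$|q_0|\le (H')^N,\qquad |\varepsilon_\nu|<1/H'\quad(\nu=1,\dots,N),$$

where $\varepsilon_\nu:=a_\nu q_0+\sum_\mu a_{\nu\mu}k_\mu-k_\nu$. Its matrix is triangular with determinant $\pm1$. By Minkowski's linear forms theorem, it has a non-zero integral solution $(q_0,k_1,\dots,k_N)$. If $q_0=0$, then $k_1,\dots,k_N$ vanish in turn. After a change of sign, we may therefore assume $q_0\ge1$.

For real $h\in[0,H']$, define recursively

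$$\eta_\nu(h)=\Big\lfloor\varepsilon_\nu h+\sum_\mu a_{\nu\mu}\eta_\mu(h)+b_\nu\Big\rfloor .$$

By induction, $\xi_\nu(q_0h)=k_\nu h+\eta_\nu(h)$ for integral $h$.

Consider an interval on which $\eta_\mu$ is constant for all rounding ancestors $\mu$ of $\nu$. There, the expression rounded in $\eta_\nu$ is monotone and varies by less than one. The interval thus splits into at most two on which $\eta_\nu$ is also constant. By induction along the path to $\nu$, the function $\eta_\nu$ is constant on each of at most $2^T$ intervals that partition $[0,H']$.

Over all $\nu$, these partitions have fewer than $4^T$ cut points. By $(\ast)$, all $\eta_\nu$ are constant on some $[t,tH]\subseteq[1,H']$. Then $q=q_0t$ is $H$-regular, and $qH\le(H')^{N+1}\le(2H)^{8^T}$. □

For polynomial rounding we use a classical recurrence theorem [11, 21]. It states that for all $a_1,\dots,a_D\in\mathbb R$ and $\varepsilon>0$ there is an integer $q\ge1$ such that each $a_lq^l$ is at distance less than $\varepsilon$ from an integer. For fixed $q$, this is an open condition on $a\in(\mathbb R/\mathbb Z)^D$. By compactness, we can take $q\le Q^*(D,\varepsilon)$, a bound that does not depend on $a$.

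**Lemma 6.** *For every $H\ge2$ there is an $H$-regular $q$ bounded by a function of $T$ and $H$ only.*

*Proof.* We prove by induction on $i$, for all $H$ at once, that some $q$ bounded in terms of $i$, $T$ and $H$ is $H$-regular at nodes $1,\dots,i$. This suffices because $N<2^T$. For $i=0$, take $q=1$.

For the step from $i-1$ to $i$, let

$$D=2^T,\qquad H'=(2H)^{D+1},\qquad \varepsilon=\frac1{4D(H')^D},\qquad Q^*=Q^*(D,\varepsilon).$$

By induction, there is a bounded $q'$ that is $Q^*H'$-regular at nodes $1,\dots,i-1$. By (5), on the inputs $q'h$ with $1\le h\le Q^*H'$, the operand rounded at node $i$ equals a polynomial $P(h)=a_0+\dots+a_Dh^D$. Apply the recurrence theorem to $a_1,\dots,a_D$ to obtain $q''\le Q^*$. Then

$$P(q''h)=I(h)+a_0+E(h),$$

where $I$ has integral coefficients and degree at most that of $P$, and $E$ is a polynomial with $E(0)=0$ and $|E|\le\frac14$ on $[0,H']$.

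The interval $[a_0-\frac14,a_0+\frac14]$ contains at most one integer. Unless $E=0$, the polynomial $a_0+E$ takes that value at most $D$ times. By $(\ast)$, $\lfloor a_0+E\rfloor$ is constant on some $[t,tH]\subseteq[1,H']$. Hence $q=q'q''t$ is $H$-regular at node $i$. It is also $H$-regular at the earlier nodes, since $q''tH\le Q^*H'$. □

**Proposition 7.** *For all $T\ge1$ and $H\ge2$ there is a number $Q(T,H)$ with the following property. For every program with one input, polynomial rounding and depth at most $T$, there is a positive integer $q\le Q(T,H)$ such that $q,2q,\dots,Hq$ reach the same leaf. For affine rounding, the bound $Q(T,H)$ can be replaced by $(2H)^{2^{5T+1}}$.*

*Proof.* Let $H_1=(2H)^{4^T}$, and let $q_1$ be the $H_1$-regular integer given by Lemma 5 or Lemma 6. Write each tested operand in the form (5). Whenever $q_1h$ reaches the test, with $1\le h\le H_1$, the outcome is determined by the sign of $P(h)\tilde P(h)$.

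There are fewer than $2^T$ such products, each of degree at most $2^T$. Those that are not identically zero have fewer than $4^T$ real roots in total. By $(\ast)$, all the products have constant sign on some $[t,tH]\subseteq[1,H_1]$. With $q=q_1t$, the inputs $q,\dots,Hq$ therefore take the same branch at every test they reach.

In the affine case, Lemma 5 gives $q\le q_1H_1\le(2H_1)^{8^T}\le H_1^{2\cdot8^T}=(2H)^{2^{5T+1}}$. □

### 4.2 Maximal lattice-free tetrahedra

We can now prove the lower bound.

**Theorem 8.** *Let $C\ge1$. Suppose that a program of depth $T$ returns, for every $w\in\mathbb Q^3$, a value $\rho(w)$ with $\pi_M(w)/C\le\rho(w)\le C\pi_M(w)$.*

*(i) If the program has polynomial rounding, then $M$ is bounded by a function of $T$ and $C$.*

*(ii) If the program has affine rounding, then*

$$T\ge\frac15\log_2\frac{\log M}{\log 2C}-6.$$

*Proof.* Let $A=\lceil7000C^2\rceil$ and $H=A^2$. Let $J$ be the largest integer with $100A^{2J}\le M$, and let $Q$ be the applicable bound of Proposition 7 for depth $T+4$. We claim that $A^{J-1}\le Q$.

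Suppose not. Then $J\ge2$, and Proposition 4 provides $p^0$. Form a program that, on input $z$, computes $w=(p^0,z/M)$, runs the given program, and tests whether

$$z\rho(w)-\frac1{320\,C\sigma}\ge0.$$

It has depth at most $T+4$ and the same type of rounding. The test succeeds on the intervals of Proposition 4(ii). It fails on those of Proposition 4(i), because $21C/A<1/(320C)$.

Let $q\le Q<A^{J-1}$ be given by Proposition 7, and choose $j\in\{1,\dots,J-1\}$ with $A^{j-1}\le q\le A^j$. The two intervals with index $j$ have length at least $A^j\ge q$, and they lie in $(0,A^{j+1}]\subseteq(0,Hq]$. Each of them therefore contains one of $q,2q,\dots,Hq$. These two inputs reach different leaves, a contradiction.

The claim gives $M<100A^{2J+2}\le100A^4Q^2$, which proves (i). In the affine case, since $2A^2\le(2C)^{27}$, we have

$$\log M\le\log(100A^4)+2^{5T+22}\log(2A^2)\le2^{5T+28}\log(2C).$$

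This proves (ii). □

Thus, with affine rounding, bounded depth cannot even achieve a factor $M^{o(1)}$. The theorem carries over to every $n\ge3$ by taking the maximal lattice-free sets $B_M\times\mathbb R^{n-3}$.

To show that (ii) has the right order for fixed $C$, we use the flatness theorem [15]. It states that if an open convex set in the span of a lattice $\Lambda$ of rank $r$ contains no point of $\Lambda$, then some linear function $d$ with $d(\Lambda)=\mathbb Z$ varies on that set by at most a constant $\mathrm{Flt}(r)=O(r^2)$. The unbounded case follows from the bounded one by intersecting with growing balls, since only finitely many $d$ are possible for a set containing a given ball.

**Theorem 9.** *The function $\pi_M$ is computed exactly by a program with affine rounding and depth $O(\log\log M)$.*

*Proof.* After one rounding, we may assume $w_3\in[0,1)$. Taking $p\in[-\frac12,\frac12]^2$ in (2) shows that $\sigma\pi_M(w)<2$, so only the three values $t\in w_3+\{-1,0,1\}$ matter. Fix one of them. If $t\ge0$, we must minimize

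$$\max\{|u(p)|,\ |v(p)|-z\}\quad\text{over } p\in(w_1,w_2)+\mathbb Z^2, \tag{6}$$

where $z=(M+1)|t|\le2(M+1)$. If $t<0$, the problem is the same with $u$ and $v$ exchanged.

A binary search of depth $O(\log\log M)$ finds $i\ge0$ with $z_i\le z\le2z_i+1$, where $z_i=2^i-1$. All later constants may depend on $i$. Let

$$K(\delta)=\{p\in\mathbb R^2:\ |u(p)|\le\delta,\ |v(p)|\le z_i+\delta\}.$$

Choose $\delta>0$ such that the integral translates of $K(\delta)$ cover $\mathbb R^2$, while those of $K(\delta/2)$ do not. The area of $K(\delta)$ is at least one, so $z_i+\delta\ge\frac12$.

By the covering property, the optimum of (6) is at most $\delta$. Every minimizer therefore has $|u(p)|\le\delta$ and $|v(p)|\le2z_i+1+\delta\le4(z_i+\delta)$, so it lies in $8K(\delta/2)$. Some translate of $K(\delta/2)$ contains no integral point, and hence $8K(\delta/2)$ has width at most $8\,\mathrm{Flt}(2)$ along a primitive integral vector. It thus suffices to scan a bounded number of parallel lattice lines, which are located by one affine rounding.

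Parametrize each line so that its feasible points correspond to the integers. The objective is then the maximum of four affine functions of the parameter, with constant slopes and affine intercepts. A real minimizer is among the at most six points where two of them with different slopes agree, and these points are affine operands. As in [9, Proposition 1], rounding them down and up yields an integral minimizer. □

### 4.3 Rounding quotients

Some restriction on rounding is necessary in Proposition 7. With integer division and arbitrary constants, every finite table can be evaluated in bounded depth [18, Corollary 6]. If the constants may not depend on the tetrahedron, however, no restriction is needed. This setting is also relevant to [9], whose preprocessing takes constant time once the integral points on the boundary are given. By Proposition 2, those points are the same for all our tetrahedra.

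**Proposition 10.** *There is no program with rational constants, even with unrestricted rounding, that receives rational $(\alpha,M,w)$ and returns the trivial lifting of $B(\alpha,M)$ at $w$.*

*Proof.* Given integers $0<a<b$, let $\alpha=a/b$, $M=100b^2$ and $w=(1/b,\,0,\,2b/M)$. For $p=(1/b+k_1,k_2)$ we have $b\,u(p)=1+bk_1-ak_2$.

If $a$ and $b$ are coprime, this vanishes for some $k\in\mathbb Z^2$ with $0\le k_2<b$. Then $|v(p)|\le2b$ by (3), and (2) gives $\sigma\pi(w)\le2b/M<1/b$. Otherwise, $|u(p)|\ge1/b$ for all $k$. Since every $t\ne w_3$ gives a value of at least one in (2), we obtain $\sigma\pi(w)\ge1/b$.

The program would therefore decide coprimality. Representing rationals as pairs of integers, we would obtain a finite computation tree over $\{+,-,\times,/,\bmod,<\}$ that decides coprimality for all pairs of integers. Mansour, Schieber and Tiwari [19] proved that no such tree exists. □

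## 5 Minimal liftings

In this section, $B\subseteq\mathbb R^n$ is any closed convex lattice-free set with $f$ in its interior. We do not assume that $B$ is maximal or polyhedral.

The trivial lifting is hard because it depends on sections of $B$ that move with $w$. Validity of the cut, however, only uses the fact that $B$ is lattice-free. By the recursion of Lenstra [16], this fact is certified by a bounded number of fixed sections, and we turn that certificate into a lifting. Related ideas appear in the construction of subadditive functions from disjunctive arguments [12, 2] and in interpolation for cutting-plane proofs [20]. The point here is a truncation that leaves only a bounded number of translates to examine at each level.

**Lemma 11.** *Let $\Lambda\subseteq\mathbb Z^n$ be a lattice of rank $r$, and let $c\in\mathbb R^n$ be such that $\psi\ge1$ on $c+\Lambda$. There is a subadditive, $\Lambda$-periodic function $\theta:\mathbb R^n\to\mathbb R$ with $\theta\le\psi$ and $\theta(c)=1$. It is built from affine functions, floors, minima and maxima, and is computed by a program with affine rounding and depth $O(n)\,(r+1)^{O(r)}$.*

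*Proof.* We use induction on $r$. Let $L$ be the span of $\Lambda$, and let $U=\{y\in L:\psi(c+y)<1\}$.

*Case 1: $U$ is empty.* This includes $r=0$. Some hyperplane contains $c+L$ and misses the open convex set $\{\psi<1\}$, which contains the origin. Write this hyperplane as $\{\ell=1\}$ with $\ell$ linear. Then $\ell$ vanishes on $L$ and $\ell(c)=1$. Since $\ell<1$ on $\{\psi<1\}$, homogeneity gives $\ell\le\psi$. We take $\theta=\ell$.

*Case 2: $U$ is not empty.* The set $U$ is convex, open in $L$, and disjoint from $\Lambda$. Let $d$ be given by the flatness theorem, let $\Lambda'=\Lambda\cap\ker d$, and choose $e\in\Lambda$ with $d(e)=1$. The statement is unchanged if we add an integral multiple of $e$ to $c$. We may thus assume $d(U)\subseteq(0,m)$ for an integer $1\le m\le\mathrm{Flt}(r)+2$.

For $j=0,\dots,m$, let $\theta_j$ be the function obtained by induction for $\Lambda'$ and $c+je$. Case 1 applies for $j=0$ and $j=m$, so $\theta_0$ and $\theta_m$ are linear and vanish on $\ker d$. For $y\in U$,

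$$1>\theta_0(c+y)=1+d(y)\theta_0(e),\qquad 1>\theta_m(c+y)=1-(m-d(y))\theta_m(e).$$

Hence $a:=-\theta_0(e)$ and $b:=\theta_m(e)$ are positive. Define

$$\lambda=\frac{b\theta_0+a\theta_m}{a+b},\qquad\delta=\frac{\theta_m-\theta_0}{a+b},\qquad\kappa=1-\lambda(c).$$

The linear function $\lambda$ vanishes on $L$ and satisfies $\lambda\le\psi$. For $y\in U$ this gives $\lambda(c)=\lambda(c+y)<1$, so $\kappa>0$. Furthermore, $\delta(e)=1$ and

$$\theta_0=\lambda-a\delta,\qquad\theta_m=\lambda+b\delta,\qquad\kappa=-a\delta(c)=b(\delta(c)+m), \tag{7}$$

where the expressions for $\kappa$ follow from $\theta_0(c)=\theta_m(c+me)=1$. Let $G=\max_{0\le j\le m}\theta_j$, and define

$$\theta(x)=\min\Big\{\lambda(x)+\kappa,\ \inf_{k\in\mathbb Z}G(x+ke)\Big\}. \tag{8}$$

First, we prove subadditivity. The function $G-\lambda$ is subadditive, as a maximum of subadditive functions, and it is non-negative by (7). Both properties pass to $x\mapsto\inf_k(G-\lambda)(x+ke)$, and then to its minimum with $\kappa$. Since $\lambda(e)=0$, that minimum is $\theta-\lambda$. Hence $\theta$ is finite and subadditive. It is $\Lambda$-periodic because $\Lambda=\Lambda'+\mathbb Ze$, and it satisfies $\theta\le G\le\psi$.

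Next, we have $G(c+ke)\ge1$ for every integer $k$. This follows from $\theta_k$ if $0\le k\le m$, from $\theta_0$ if $k<0$, and from $\theta_m$ if $k>m$. As $\lambda(c)+\kappa=1$, we conclude that $\theta(c)=1$.

Finally, an integer $k$ affects (8) only if $G(x+ke)<\lambda(x)+\kappa$. By (7), this implies

$$-a(\delta(x)+k)<-a\delta(c)\qquad\text{and}\qquad b(\delta(x)+k)<b(\delta(c)+m),$$

that is, $\delta(c-x)<k<\delta(c-x)+m$. With $k_0=\lfloor\delta(c-x)\rfloor$, we obtain

$$\theta(x)=\min\Big\{\lambda(x)+\kappa,\ \min_{1\le i\le m}\ \max_{0\le j\le m}\theta_j\big(x+(k_0+i)e\big)\Big\}. \tag{9}$$

This formula uses one affine rounding and $m(m+1)=O(r^4)$ recursive calls, whose arguments are affine operands. The depth $S_r$ therefore satisfies $S_0=O(n)$ and $S_r\le O(r^4)(S_{r-1}+n)$, which gives the stated bound. □

**Example 12.** *Let $n=1$, $B=[0,1]$, $\Lambda=\mathbb Z$ and $c=-f$. Then $m=1$, $\theta_0(x)=-x/f$ and $\theta_1(x)=x/(1-f)$, so $\lambda=0$, $\kappa=1$ and $\delta(x)=x$. Formula (9) evaluates $\psi$ at the integral translate of $x$ in $(-f,1-f]$. This is the Gomory mixed-integer function.*

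To make $\theta$ minimal, we enforce the symmetry condition of Gomory and Johnson [10]. Symmetrization steps appear in other constructions, for instance in [4]. The one below uses the quotient from the usual proof of Urysohn's lemma for metric spaces.

**Lemma 13.** *Let $\theta$ be subadditive and $\mathbb Z^n$-periodic, with $\theta\le\psi$ and $\theta(-f)=1$. Then*

$$\varphi(w)=\frac{\theta(w)}{\theta(w)+\theta(-f-w)}$$

*is a minimal lifting of $\psi$, and $\varphi\le\theta\le\pi$.*

*Proof.* Periodicity gives $\theta\le\pi$, so $\theta$ is bounded above by $\beta:=\max_{[0,1]^n}\psi$. Subadditivity and $\theta\le\psi$ give $\theta(0)=0$. For every integer $k\ge1$,

$$0\le k\theta(w)+\theta(-kw)\le k\theta(w)+\beta,$$

and hence $\theta\ge0$. The denominator of $\varphi$ is at least $\theta(-f)=1$, so $0\le\varphi\le\theta$. Clearly, $\varphi$ is periodic, $\varphi(-f)=1$, and

$$\varphi(w)+\varphi(-f-w)=1. \tag{10}$$

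Given $w^1$ and $w^2$, let $w^3=-f-w^1-w^2$ and $S=\sum_i\theta(w^i)\ge1$. By subadditivity, the denominator of each $\varphi(w^i)$ is at most $S$. Hence $\sum_i\varphi(w^i)\ge1$, and (10) gives

$$\varphi(w^1+w^2)=1-\varphi(w^3)\le\varphi(w^1)+\varphi(w^2).$$

For any solution of (1), we therefore have

$$1=\varphi(x-f)\le\sum_{r\in R}\varphi(rs_r)+\sum_{w\in W}\varphi(w)y_w\le\sum_{r\in R}\psi(r)s_r+\sum_{w\in W}\varphi(w)y_w,$$

so $\varphi$ is a lifting. Finally, since $f+w+(-f-w)=0$, every lifting $\varphi'$ satisfies $\varphi'(w)+\varphi'(-f-w)\ge1$. By (10), $\varphi'\le\varphi$ implies $\varphi'=\varphi$. □

**Theorem 14.** *Let $n\ge2$, and let $B\subseteq\mathbb R^n$ be a closed convex lattice-free set with $f$ in its interior. There is a minimal lifting $\varphi\le\pi$ of $\psi$ that is computed by a program with affine rounding and depth $n^{O(n)}$. The program depends on $B$ and $f$, but the bound on its depth does not.*

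*Proof.* Apply Lemma 11 with $\Lambda=\mathbb Z^n$ and $c=-f$, and then Lemma 13. The program evaluates $\theta$ twice and ends with a single division. □

For a maximal lattice-free set, the trivial lifting is minimal exactly when the minimal lifting is unique [1, Proposition 1.2]. The formulas of [7, 3, 5] treat particular families of such sets, and we obtain one for all of them.

**Corollary 15.** *If $B\subseteq\mathbb R^n$, $n\ge2$, is maximal lattice-free and $\psi$ has a unique minimal lifting, then $\pi$ is given by the recursion (9). In particular, it is computed by a program with affine rounding and depth $n^{O(n)}$.*

*Proof.* We have $\varphi\le\theta\le\pi$, where $\varphi$ is a lifting and $\pi$ is minimal. The three functions are therefore equal. □

## 6 Conclusion

For programs with polynomial rounding and free preprocessing, the trivial lifting of all maximal lattice-free sets can be evaluated in constant time only in dimensions one and two. From dimension three on, even a constant-factor approximation requires unbounded time. A suitable minimal lifting, however, takes constant time in every fixed dimension. In this model, accepting the weaker coefficients of the trivial lifting increases the worst-case cost per ray.

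These results are asymptotic. The lower bound grows very slowly, the constant in Theorem 14 is large, and we have not tested formula (9) computationally. We leave open whether the bound $\Omega(\log\log M)$ also holds for polynomial rounding, and whether the depth in Theorem 14 can be reduced to $2^{O(n)}$.
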